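\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mu}{M_2^{\rm upp}}

\begin{document}

\title{Exact exponents of the restarted focused search for witnesses of unsatisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Feige-Kim-Ofek witness refutes a $3$-satisfiability formula by exhibiting many subformulas, called cores, that are contradictory as parity equations. Simulations by Wu and co-authors suggested that a focused local search builds such a witness for a random formula with $N$ variables once the clause density $\alpha$ exceeds about $8N^{0.59}$. We analyze this search rigorously in the version where every run starts afresh on the whole formula and the number of clauses is Poisson. For $N^{1/2+\delta}\le\alpha\le N^{1-\delta}$, with $\delta>0$ fixed, a run returns a core whose size is of order $N\alpha^{-5/6}$. In this range, if at least a fixed fraction of the cores is kept with equal weights, the threshold for obtaining a witness is of order $N^{3/4}$, however often a clause may be shared. With optimized weights and polynomially many runs the exponent is exactly $1/2$: the search succeeds throughout the same range and fails for $N^{\delta}\le\alpha\le N^{1/2-\delta}$. These thresholds are not proved for the version that hides used clauses from later runs.
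\end{abstract}

\maketitle

\section{Introduction}

Random $3$-satisfiability ($3$-SAT) is a standard testing ground for the typical-case complexity of constraint satisfaction. A formula consists of $M$ random clauses on $N$ binary variables, and its behavior is governed by the clause density $\alpha\approx M/N$. The cavity method places the onset of the unsatisfiable (UNSAT) phase at $\alpha\approx4.267$ \cite{MPZ}, and a recent preprint gives the rigorous upper bound $4.268$ \cite{Vorobyev}.

Certifying that one particular formula is UNSAT is a different matter. Spectral algorithms do so in polynomial time when $\alpha$ is at least of order $N^{1/2}$ \cite{FO}, and sum-of-squares proofs of constant degree cannot lower this exponent \cite{KMOW}. Feige, Kim and Ofek (FKO) showed that short witnesses nevertheless exist down to densities of order $N^{2/5}$ \cite{FKO}; see Ref.~\cite{GKM} for smoothed formulas. Their witness is a large collection of small subformulas that are contradictory when the clauses are read as exclusive-or (XORSAT) constraints.

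Wu, Zhou, Alava, Aurell and Orponen \cite{Wu} proposed a focused local search for such subformulas. Their simulations gave a threshold $\alpha\approx8N^{b}$ with $b\approx0.59$. They left three questions open: what determines $b$, how far it decreases when a clause may be shared by many subformulas, and what is gained by giving the subformulas weights.

In this paper we answer these questions for the restarted search, in which every run sees the whole formula. This is the algorithm of Ref.~\cite{Wu} with no limit on sharing and with a random initial clause. A run returns a subformula of size of order $N\alpha^{-5/6}$. As a result the exponent is $3/4$ with equal weights, well above the fitted value. Weights change the exponent itself, and with polynomially many runs they bring it to exactly $1/2$.

Two limitations should be stated. We do not improve the densities $N^{1/2}$ and $N^{2/5}$ quoted above. Also, the simulated algorithm hides a clause after it has been used $S$ times. Our size law applies to its first run, but our thresholds are not proved for it.

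Several ingredients come from elsewhere. The early growth of the search resembles bootstrap percolation \cite{JLTV}. Its later growth resembles a random recursive acyclic graph, whose descendants Janson counted by means of a Yule process \cite{Janson}. Counting linear dependencies by characters is classical \cite{Calkin}. Dependent sets of size $N/\alpha$, up to logarithms, were obtained for arbitrary hypergraphs by Alon and Feige \cite{AF}; the typical output of the focused search is polynomially larger.

Section~\ref{sec:FKO} recalls the witness and states the results. Section~\ref{sec:size} treats a single run, and Sec.~\ref{sec:witness} combines many runs into a witness. Section~\ref{sec:end} discusses the simulations and what remains open.

\section{The Feige-Kim-Ofek witness and the focused search}
\label{sec:FKO}

Each triple of variables carries an independent Poisson number of clauses with mean
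\begin{equation}
p=\alpha N\Big/\binom N3=(6+o(1))\frac{\alpha}{N^2}\;,
\end{equation}
so that $M$ is Poisson with mean $\alpha N$. The couplings $J_a^i=\pm1$ are independent and uniform. As a XORSAT constraint, a clause $a$ on the variables $i,j,k$ demands $J_a^iJ_a^jJ_a^k\sigma_i\sigma_j\sigma_k=1$. The least number of violated XORSAT constraints is $E_0^{\rm xor}$.

We fix $0<\delta<1/4$, always assume $N^\delta\le\alpha\le N^{1-\delta}$, and put $L=(\ln N)^2$. An event holds with high probability (w.h.p.) if its probability tends to $1$. It holds with overwhelming probability (w.o.p.) if it fails with probability smaller than every inverse power of $N$. The letter $c$ denotes positive constants that may change from line to line, and immaterial roundings are omitted.

Let $k_i^\pm$ count the positive and negative occurrences of variable $i$. Let $\lambda$ be the largest eigenvalue of the matrix with zero diagonal and entries $\mathcal M_{ij}=-\frac12\sum_{a\ni i,j}J_a^iJ_a^j$. Every formula that is satisfiable as $3$-SAT obeys \cite{FKO,Wu}
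\begin{equation}
E_0^{\rm xor}\le\Mu\equiv\frac12N\lambda+\frac12\sum_i|k_i^+-k_i^-|\;.
\end{equation}
In our ensemble, w.h.p.,
\begin{equation}
\Mu=\Theta(N\sqrt\alpha)\;.
\label{eq:Mu}
\end{equation}
Indeed, the sum has mean $\Theta(N\sqrt\alpha)$ and variance $O(\alpha N)$, and $\lambda\ge0$ because the trace vanishes. Ordering the variables of each clause at random splits $\mathcal M$ into three symmetric matrices, each with independent symmetric entries of variance $O(\alpha/N)$ that are w.o.p.\ bounded by $L$. Such a matrix, with entries bounded by $L$ and variances summing to at most $s^2$ in each row, has norm $O(s+L\sqrt{\ln N})$ w.h.p.\ \cite{BvH}. Hence $\lambda=O(\sqrt\alpha)$.

A \emph{core} is a minimal XORSAT-unsatisfiable subformula. By linear algebra a core is \emph{even}, meaning that each variable occurs in it an even number of times. Give some cores $f$ weights $w_f\ge0$, and put $W=\sum_fw_f$ and $d_a=\sum_{f\ni a}w_f$. Let $C$ be the least number of clauses whose values $d_a$ add up to at least $W$. Every configuration violates a clause of each core, so $E_0^{\rm xor}\ge C$. Following Ref.~\cite{Wu}, we call the weighted collection a \emph{witness} if $C>\Mu$. Comparing the largest values $d_a$ with their maximum and with their mean gives
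\begin{equation}
\frac{W}{\max_ad_a}\le C\le1+\frac{MW}{\sum_fw_f|f|}\;.
\label{eq:C}
\end{equation}

One \emph{run} of the search grows a set of clauses and their variables, called the system. The \emph{class} of a clause or triple is the number of its variables that lie in the system.
\begin{enumerate}
\item Start with a uniformly random clause.
\item Among the unchosen clauses of highest class, add one uniformly at random. If all unchosen clauses have class $0$, the run fails.
\item If the system is XORSAT-satisfiable, return to step 2. Otherwise prune it to a core and output this core.
\end{enumerate}
Different runs use the same formula and independent random choices. The order of pruning plays no role below.

\begin{theorem}\label{th:size}
Let $N^{1/2+\delta}\le\alpha\le N^{1-\delta}$ and $\ell=N\alpha^{-5/6}$. For every function $\omega\to\infty$, w.h.p.\ a run returns a core with between $\ell/\omega$ and $\omega\ell$ clauses.
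\end{theorem}

\begin{theorem}\label{th:equal}
Let $N^{1/2+\delta}\le\alpha\le N^{1-\delta}$, and give unit weight to the core of each run that is kept.

(a) Suppose $\alpha/N^{3/4}\to0$, and fix $\kappa>0$. W.h.p., for every $T$, no choice of at least $\kappa T$ of the first $T$ runs gives a witness.

(b) Suppose $\alpha/N^{3/4}\to\infty$, and let $S=\lceil\ln N\rceil$. For some $T=O(SN\sqrt\alpha)$, w.h.p.\ a polynomial-time rule discards $o(T)$ of $T$ runs and leaves a witness that uses each clause at most $S$ times. If $\alpha\ge N^{3/4+\delta}$, then $S=\lceil2/\delta\rceil$ suffices.
\end{theorem}

\begin{theorem}\label{th:weights}
(a) If $N^{1/2+\delta}\le\alpha\le N^{1-\delta}$, then w.h.p.\ the cores of $N^{O(1/\delta)}$ runs form a witness, with weights found by linear programming.

(b) If $N^\delta\le\alpha\le N^{1/2-\delta}$ and the number of runs is bounded by a fixed polynomial in $N$, then w.h.p.\ no weights make their cores a witness.
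\end{theorem}

\section{Size of the unsatisfiable core}
\label{sec:size}

Three scales appear in a run:
\begin{equation}
u=\frac N\alpha\;,\qquad v=\frac{N}{\alpha^{2/3}}\;,\qquad\ell=\sqrt{uv}\;.
\end{equation}
They satisfy $u\ll\ell\ll v$, $pN\sim6/u$ and $pv^3\sim6u$. The system first acquires of order $u$ free spins. It must then reach of order $v$ variables before it has enough class-$3$ clauses to fix these spins. Tracing these clauses backwards reaches about $uv/t$ variables among the first $t$, and this saturates at $t=\ell$. We now prove this picture.

\subsection{Growth of the system}

The growth does not depend on the couplings. We therefore ignore step 3 and continue until the system has $V=\lceil2v\rceil$ variables and contains all clauses on them. We call this the \emph{extended run}. Variables are numbered in order of entry. A clause that brings in a new variable is \emph{defining}, and its old variables are the \emph{parents} of the new ones. A clause chosen in class $3$ is \emph{closing}.

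We realize the uniform choices with exponential clocks of rate one. At each step the clocks of the class-$3$ clauses run until one rings. If there is no such clause the wait is infinite, and we pass to class $2$, and then likewise to class $1$. The first clause is chosen in this way from class $0$, after a wait $\tau_0$. The \emph{history} records the chosen triples and the waiting times. The \emph{exposure} of a triple $e$ is the total time during which the clocks of its class have run, and $z_e$ is the exponential of minus its exposure. By Poisson thinning, given the history, the unchosen clauses form a Poisson process with mean $pz_e$ on $e$.

Suppose the system has $t$ variables. For $i<j\le t$, all triples consisting of $i$, $j$ and an outside variable have the same factor
\begin{equation}
z_{ij}=g_jh_{ij}\;.
\label{eq:z}
\end{equation}
Here $-\ln h_{ij}$ is $\tau_0$ plus the class-$1$ time between the entries of $i$ and $j$, and $-\ln g_j$ is the class-$2$ time since the entry of $j$. In particular $g_j$ is nondecreasing in $j$.

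Let $Z=\sum_{i<j\le t}z_{ij}$. A class-$2$ wait can be generated from a fresh standard exponential variable $X$. If $X<p(N-t)Z$, a clause rings and $Z$ drops by $X/[p(N-t)]$, all $z_{ij}$ being scaled by a common factor. Otherwise $Z$ drops to zero and a class-$1$ step follows. In either case the new variables then contribute their terms $h_{ij}$ to $Z$.

The \emph{skeleton} is the list of classes and waiting times of the steps that add variables. It determines the factors (\ref{eq:z}) and the total rates of all these steps. Given the skeleton, we therefore have the following exact description.
\begin{itemize}
\item The parents of different defining clauses are independent.
\item The closing clauses form an independent Poisson process with mean at most $p$ on each triple.
\item If variable $t$ enters in class $2$, its parents are $\{i,j\}$ with probability $z_{ij}/Z$, and the closing clauses on $\{i,j,t\}$ have mean $pz_{ij}$. These factors are taken at the end of the wait for $t$, and we write $Z_t$ for their sum.
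\end{itemize}

\begin{lemma}\label{lem:growth}
The following hold w.o.p.

(i) We have $\tau_0\le L/(\alpha N)$. The total time spent in classes $0$ and $1$ is at most $\tau=L^2/\alpha$, even if the growth is continued up to $N/2$ variables.

(ii) The extended run has at least $cu$ class-$1$ steps, and all their variables are among the first $t_1=2u+2$.

(iii) For $2u\le t\le V$, we have $Z\ge\binom t2-O(ut)$ before and after the wait at size $t$.
\end{lemma}

\emph{Proof.} The bound on $\tau_0$ fails with probability $e^{-(1+o(1))L}$. While the time spent in classes $0$ and $1$ is at most $\tau$, the expected number of class-$1$ clauses at size $t\le N/2$ is at least $\alpha t/3$. A class-$1$ wait then exceeds $L/(\alpha t)$ with probability at most $e^{-L/4}$. Summing over $t$ proves (i). In particular all $h_{ij}$ are $1-o(1)$.

W.o.p., for every $t\ge u$, the first $t$ variables $X$ have sum at most $2t$. Since $1/[p(N-t)]\le u/5$, the drops of $Z$ up to and including the one proposed at size $t$ total at most $2ut/5$. For $t\ge2u$ this is less than $\sum_{i<j\le t}h_{ij}$, so no class-$1$ step occurs. Consequently $h_{ij}=e^{-\tau_0}$ for $i>t_1$, and (iii) follows.

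Finally consider the first $n=u/300$ steps that add variables. W.o.p.\ at least $0.3n$ of them have $X\ge1$. Each class-$2$ step among those lowers $Z$ by at least $1/(pN)$, while the total contributed to $Z$ is at most $(2n+3)^2/2$. At most $0.05n$ of them can therefore be of class $2$. This completes (ii). $\square$

For the rest of this section we condition on a skeleton with these properties. There is a constant multiple $t_2>t_1$ of $u$ such that, for $t>t_2$,
\begin{equation}
Z_t\ge\frac{t^2}4\;,\qquad
\Pr\bigl(\text{the parents of $t$ are }\{i,j\}\bigr)\le\frac{1+O(u/t)}{\binom{t-1}2}\;.
\label{eq:parents}
\end{equation}
So the parents of $t$ are within total variation distance $O(u/t)$ of two independent uniform earlier variables.

The defining clauses are linearly independent and leave at most $t_1$ free spins. The number of closing clauses is Poisson with mean $(8+o(1))u$. Thus w.o.p.\ the even subformulas form a space of dimension at least $u$, and the random couplings make the extended system unsatisfiable with probability at least $1-2^{-u}$. Hence w.o.p.\ the actual run returns a core inside the extended system.

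\subsection{An upper bound}

A \emph{path} starts from a closing clause, moves to one of its variables, and then moves any number of times from a variable larger than $t_2$ to one of its parents. Downward induction on $t$ gives the following \emph{parity rule}. An even subformula contains the defining clause of $t>t_2$ if and only if an odd number of paths from its closing clauses end at $t$.

By Eq.~(\ref{eq:parents}), a given variable is a parent of $j>t_2$ with probability at most $q_j=2/j+O(u/j^2)$. For $t_2\le m<t$, the expected number of descending routes from $t$ to $m$ is therefore at most
\begin{equation}
q_t\prod_{m<j<t}(1+q_j)=O(t/m^2)\;.
\label{eq:routes}
\end{equation}
A given variable lies on average in at most $pV^2=O(u/v)$ closing clauses. Summing over $t$,
\begin{equation}
\E[\text{number of paths ending at }m]=O(uv/m^2)\;.
\label{eq:paths}
\end{equation}

Let $A$ consist of all closing clauses, the defining clauses of the first $\ell$ variables, and the defining clauses of the later variables at which some path ends. By the parity rule, $A$ contains the core. By Eq.~(\ref{eq:paths}),
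\begin{equation}
\E|A|=O(u+\ell+uv/\ell)=O(\ell)\;.
\label{eq:A}
\end{equation}
Markov's inequality gives the upper bound of Theorem~\ref{th:size}.

\subsection{The number of closing clauses in a core}

\begin{lemma}\label{lem:closing}
If $\alpha\ge N^{1/2+\delta}$, there is a constant $c_0>0$ such that w.h.p.\ every nonempty even subformula of the extended system has more than $c_0u$ closing clauses.
\end{lemma}

\emph{Proof.} Draw a uniform solution $\sigma$ of the homogeneous equations $\sigma_i\sigma_j\sigma_k=1$ of the defining clauses. The spins of variables $1$ and $2$, and of the first variable of each class-$1$ step, are independent and uniform, and they determine the others. Write $\sigma_e=\prod_{i\in e}\sigma_i$. A set of closing clauses can be completed by defining clauses to an even subformula exactly when the product of its $\sigma_e$ is identically $1$. Otherwise this product has mean zero. By the Poisson property, the expected number of completable sets of $n$ closing clauses is
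\begin{equation}
\frac{\E\,\Phi^n}{n!}\;,\qquad\Phi=\sum_e\mu_e\sigma_e\;,
\label{eq:fourier}
\end{equation}
where $\mu_e\le p$ is the mean number of closing clauses on $e$. Always $|\Phi|=O(u)$. We show in three steps that, for some constant $0<\gamma<1$,
\begin{equation}
\Pr\bigl(|\Phi|>yN^{-\delta}\bigr)\le e^{-y/2}\qquad(L\le y\le\gamma u)\;.
\label{eq:tail}
\end{equation}
We expose parents and spins in order of entry, and put $Y_t=\sum_{i\le t}\sigma_i$.

\emph{Step 1: the spins become nearly balanced.} Let $\rho$ be the fraction of negative spins among the first $t$. Lemma~\ref{lem:growth}(iii) gives $\sum_{j\le t}(j-1)(1-g_j)=O(ut)$. Splitting the range at $j=\sqrt{ut}$, we get $\sum_{j\le t}(1-g_j)=O(\sqrt{ut})$. Since $g$ is nondecreasing, a pair with $\sigma_i=-1$ and $\sigma_j=1$ has factor at least $(1-o(1))g_j$, whichever variable came first. After enlarging the constant $t_2/u$, we thus have for $t\ge t_2$
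\begin{equation}
2\rho(0.99-\rho)\le\Pr(\sigma_{t+1}=-1\mid\text{past})\le0.51\;,
\end{equation}
where the upper bound comes from Eq.~(\ref{eq:parents}).

By Lemma~\ref{lem:growth}(ii), $\rho\ge c$ at time $t_2$, except with probability $e^{-cu}$. The two bounds correspond to the equations $d\rho/d\ln t=\rho(0.98-2\rho)$ and $d\rho/d\ln t=0.51-\rho$, whose positive solutions tend to $0.49$ and $0.51$. Let $t_3$ be a sufficiently large constant multiple of $u$. By Azuma's inequality, the martingale part of the number of negative spins stays below any prescribed constant multiple of $u$ on $[t_2,t_3]$, except with probability $e^{-cu}$. The drift bounds are Lipschitz in $\rho$, so Gr\"onwall's inequality gives $0.48\le\rho\le0.52$ at time $t_3$. That is, $|Y_{t_3}|\le0.04t_3$.

\emph{Step 2: the sum of the spins stays small.} For $t\ge t_3$ the conditional mean of $\sigma_{t+1}$ is $(Y_t/t)^2+O(u/t)$. Except with probability $2Ve^{-y}$, the martingale part of $Y_t-Y_{t_3}$ is at most $\sqrt{2yt}$ in absolute value for all $t\le V$. On this event $|Y_t|\le\frac14\sqrt{t_3t}$ for all $t\ge t_3$. Indeed, if this holds before time $t$, then
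\begin{equation}
|Y_t|\le0.04t_3+\Bigl(\frac{t_3}{16}+O(u)\Bigr)\sum_{t_3\le j<t}\frac1j+\sqrt{2yt}\;,
\label{eq:Y}
\end{equation}
which is below $\frac14\sqrt{t_3t}$ because $\ln x\le\sqrt x$, $y\le u$ and $t_3/u$ is large. Equation~(\ref{eq:Y}) now gives $\max_t|Y_t|=O(R)$, where $R=u\ln N+\sqrt{yV}$.

\emph{Step 3: the cubic sum is small.} For $t>t_3$ let $Q_t=\sum_{i<j<t}z_{ij}\sigma_i\sigma_j$, with the factors at the end of the wait for $t$. Then
\begin{equation}
\Phi=O(pt_3^3)+p\sum_{t_3<t\le V}\sigma_tQ_t\;,\qquad\E[\sigma_t\mid\text{past}]=Q_t/Z_t\;.
\end{equation}
Let $j_0$ be the first variable of the last class-$1$ step. For $j<j_0$ we have $g_j=0$. For $j\ge j_0$ we have $h_{ij}=e^{-\tau_0}\eta_i$, where $0<\eta_i\le1$ and $\eta_i=1$ for $i\ge j_0$. Put $\tilde Y_j=\sum_{i\le j}\eta_i\sigma_i=Y_j+O(u)$. Then
\begin{equation}
Q_t=\frac{e^{-\tau_0}}2\sum_{j_0\le j<t}g_j\bigl(\tilde Y_j^2-\tilde Y_{j-1}^2-1\bigr)\;.
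\end{equation}
Because $g_j$ is monotone and lies in $[0,1]$, summation by parts gives $|Q_t|=O(R^2)$ as long as the bound of Step 2 holds. Also $|Q_t|\le Z_t$. The drift of $\sum_t\sigma_tQ_t$ is therefore
\[
\sum_t\frac{Q_t^2}{Z_t}=O\Bigl(\sum_t\min\{R^2,R^4/t^2\}\Bigr)=O(R^3)\;.
\]
Its martingale part, stopped when the bound of Step 2 first fails, is $O(R^2\sqrt{yV})=O(R^3)$ except with probability $2e^{-y}$. Hence
\begin{equation}
|\Phi|=O(pR^3)=O\Bigl(\frac{N(\ln N)^3}{\alpha^2}+\frac{y^{3/2}}{\sqrt N}\Bigr)\le yN^{-\delta}\;.
\end{equation}
The exceptional probabilities add up to at most $e^{-y/2}$ if $\gamma$ is small. This proves Eq.~(\ref{eq:tail}).

Summing Eq.~(\ref{eq:fourier}) over $1\le n\le c_0u$ gives at most
\[
\E\bigl[e^{|\Phi|}-1;\ |\Phi|\le\gamma uN^{-\delta}\bigr]+e^{-\gamma u/2}\sum_{n\le c_0u}\frac{(O(u))^n}{n!}\;.
\]
The first term tends to zero by Eq.~(\ref{eq:tail}), and so does the second for small $c_0$. Since the defining clauses alone contain no nonempty even subformula, the lemma follows. $\square$

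\subsection{A lower bound}

It remains to show that the paths from $c_0u$ closing clauses cannot mostly cancel. Let $\omega\to\infty$ slowly, say $\omega\le\ln N$, and put $s=\omega\ell$.

We unfold the paths into a forest. Each closing clause gives three roots, placed at its three variables. Positions $t>s$ are processed in decreasing order, and each node at $t$ receives two children. One node at $t$ places them at the true parents of $t$. Any other nodes at $t$ use independent copies of this pair. Given its roots, the forest is a branching process, and Eqs.~(\ref{eq:routes}) and (\ref{eq:paths}) bound its expected occupation numbers.

Call a node above $s$ \emph{clean} if it and all nodes between it and its root, the root included, are alone at their positions. Each true way of arriving at a variable, directly from a closing clause or from a variable reached by a path, produces its own node. So exactly one path ends at the position of a clean node. By the parity rule, the defining clause of that position belongs to every even subformula containing the closing clause at the root.

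We first bound the number of unclean nodes. Let $n_m$ be the number of nodes at $m>s$. By Eq.~(\ref{eq:routes}), one node at each of the positions $1,\dots,t$ would produce on average $O(t^2/m^2)$ nodes at $m$. Two distinct nodes at $m$ come from different closing clauses, from two roots of one closing clause, or from the two children of a node at some $t>m$. These three cases give
\begin{equation}
\E[n_m(n_m-1)]=O\Bigl(\frac{u^2v^2}{m^4}+pV\frac{V^4}{m^4}+\sum_{m<t\le V}\frac{uv}{t^2}\,\frac1{t^2}\,\frac{t^4}{m^4}\Bigr)=O\Bigl(\frac{\ell^4}{m^4}\Bigr)\;.
\end{equation}
The subtree of a node at $m$ is independent of $n_m$ and has on average $O(m/s)$ nodes above $s$. The expected number of unclean nodes is thus
\begin{equation}
O\Bigl(\sum_{m>s}\frac{\ell^4}{m^4}\,\frac ms\Bigr)=O(\ell/\omega^3)\;.
\label{eq:unclean}
\end{equation}

Next we show that most trees are large. Take a root at $t>s$, and couple its tree with the ideal tree in which the two children of each node have independent uniform earlier positions. By Eqs.~(\ref{eq:parents}) and (\ref{eq:routes}), the coupling fails with probability
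\[
O\Bigl(\frac ut+\sum_{m>s}\frac t{m^2}\,\frac um\Bigr)=O(\omega^{-2})\;.
\]
The leaves of a tree are its nodes at positions at most $s$. Their number $D$ is one more than the number of nodes above $s$. For $y\ge1$, let $f_m=\E\,e^{-D/y}$ for an ideal tree with root uniform on $\{1,\dots,m\}$. Then
\begin{equation}
f_s=e^{-1/y}\;,\qquad f_m=\Bigl(1-\frac1m\Bigr)f_{m-1}+\frac1mf_{m-1}^2\;.
\end{equation}
Each step multiplies $(1-f)/f$ by at least $1+1/m$, so $f_{t-1}\le y(s+1)/t$. An ideal tree rooted at $t$ therefore has $\Pr(D\le y)\le e f_{t-1}^2=O(ys/t)$.

Call a closing clause \emph{thin} if the tree of its last variable has fewer than $v/(\omega s)$ nodes above $s$. On average only $O(u\omega^{-3/2})$ closing clauses have their last variable below $v/\sqrt\omega$. Any other one is thin with probability $O(\omega^{-1/2})$. Hence w.h.p.\ there are $o(u)$ thin clauses.

By Lemma~\ref{lem:closing}, w.h.p.\ the core has at least $c_0u/2$ closing clauses that are not thin. Their trees have at least $c_0\ell/(2\omega^2)$ nodes above $s$, and by Eq.~(\ref{eq:unclean}) w.h.p.\ at most half of these are unclean. So the core has at least $c_0\ell/(4\omega^2)$ clauses. Since $\omega$ may grow arbitrarily slowly, Theorem~\ref{th:size} is proved.

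\section{Witness construction}
\label{sec:witness}

\subsection{Equal weights at low density}

We prove Theorem~\ref{th:equal}(a). The relevant ratio is
\begin{equation}
\frac{\alpha N/\ell}{N\sqrt\alpha}=\frac{\alpha^{4/3}}N\;.
\label{eq:ratio}
\end{equation}
Choose $\omega\to\infty$ with $\omega\alpha^{4/3}/N\to0$. By Theorem~\ref{th:size} and Markov's inequality, w.h.p.\ the formula is such that a run returns a core smaller than $\ell/\omega$ with probability $o(1)$. Given the formula, the runs are independent. By Hoeffding's inequality, w.h.p.\ for all $T\ge N$ at most $\kappa T/2$ of the first $T$ runs return such a core.

Any choice of at least $\kappa T$ cores then has mean size at least $\ell/(2\omega)$. Equations~(\ref{eq:C}) and (\ref{eq:ratio}) give $C\le1+2\omega M/\ell=o(N\sqrt\alpha)$. If $T<N$, then trivially $C\le T<N$. In both cases $C<\Mu$ by Eq.~(\ref{eq:Mu}).

\subsection{Equal weights at high density}

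We prove Theorem~\ref{th:equal}(b). Here $V^2\le N$. Small cores are not enough, since we must also show that they do not concentrate on a few clauses. All runs in this subsection are extended.

\emph{Degrees in one run.} W.o.p.\ each variable $j$ is the later parent of at most $L$ class-$2$ clauses. For steps up to $t_2$, their number is dominated by a Poisson variable of mean $pNt_2=O(1)$. For later steps it is, given the skeleton, a sum of independent indicators with mean $O(\sum_{t>j}j/t^2)=O(1)$.

Given the skeleton and the later parents, the earlier parents are independent. Each takes a given value with probability at most $2/(j-1)$, where $j$ is the later parent. The parent of a class-$1$ clause chosen at size $t$ likewise takes a given value with probability at most $2/t$, and a variable lies on average in $o(1)$ closing clauses. By the Chernoff bound, w.o.p.\ all degrees in the system are at most $L^2$. Call a run \emph{tame} if these two bounds and Lemma~\ref{lem:growth} hold and it has at most $2V$ clauses. A run is tame w.o.p.

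Let $b_k$ be the expected number of ordered pairs of distinct clauses with exactly $k$ common variables in a run, counted only if the run is tame. Then
\begin{equation}
b_0=O(V^2)\;,\quad b_1=O(VL^2)\;,\quad b_2=O(L^4)\;,\quad b_3=O(pV+p^2V^3)=O(N^{-1/2})\;.
\label{eq:pairs}
\end{equation}
The bounds on $b_0$ and $b_1$ are immediate, and a pair counted by $b_3$ must include a closing clause. For $b_2$, a class-$2$ clause with later parent $j$ shares two variables with an earlier defining clause only if its other parent is already adjacent to $j$. The expected number of such coincidences is $O(L^2/j)$, and we sum over at most $L$ clauses for each $j$. Pairs involving closing clauses contribute $O(pV^2+p^2V^4)=o(1)$.

\emph{Several runs on one formula.} We use the Mecke formula \cite{LP}. It says that the expected sum of a function over ordered $n$-tuples of distinct clauses equals $p^n$ times the sum, over $n$-tuples of triples, of its expectation with clauses added on these triples.

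Put $\theta_e=1-z_e$ at the end of a history. The density of a single history with $n$ clauses is $p^n\exp(-p\sum_e\theta_e)$ times the clock densities of its chosen clauses. Now take several histories and specify which of their chosen clauses coincide. The clauses chosen by no run contribute
\[
\exp\Bigl[-p\sum_e\Bigl(1-\prod_i(1-\theta_e^i)\Bigr)\Bigr]\;,
\]
and a chosen clause contributes a factor at most $1$ in each run that does not choose it. By the Bonferroni inequality, the joint density is at most the product of the separate densities times
\begin{equation}
p^{-x}\exp\Bigl(\sum_{i<j}p\sum_e\theta_e^i\theta_e^j\Bigr)\;.
\label{eq:joint}
\end{equation}
Here $x$ is the number of choices minus the number of distinct chosen clauses. The same bound applies to stopped histories.

Suppose two histories satisfy Lemma~\ref{lem:growth}(i) and share at most $y=L+2$ variables. In either history, $\theta_e$ is at most $L/(\alpha N)$, $\tau$ or $1$, according as $e$ has no, one, or more variables in its system. Counting triples in each case,
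\begin{equation}
p\sum_e\theta_e^1\theta_e^2=O\Bigl(p(yV^2+y^2N)+p\tau(V^3+yVN)+p\tau^2(V^2N+yN^2)+\frac{L^2V}N\Bigr)\le N^{-\delta/2}\;.
\end{equation}
So the exponential in Eq.~(\ref{eq:joint}) is at most $2$ for up to $L$ histories that pairwise satisfy these conditions.

\emph{Conflicts are rare.} Two runs \emph{conflict} if they share at least two clauses or at least $L$ variables. We may assume both are tame. Stop the second run when the conflict first arises, so that $x\le2$ in Eq.~(\ref{eq:joint}).

Under the product law the two systems have independent uniform labels. They share $L$ variables with probability at most $\binom VL(V/N)^L\le1/L!$, which remains negligible after multiplication by $p^{-2}$ and by the polynomially many ways to identify clauses. Two specified pairs of clauses, each with $k$ common variables, occupy the same triples with probability $O(N^{k-6})$. Up to negligible terms, Eq.~(\ref{eq:pairs}) therefore gives
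\begin{equation}
\Pr(\text{conflict})=O\Bigl(p^{-2}\sum_{k=0}^3b_k^2N^{k-6}\Bigr)=O(L^8/\alpha^2)\;.
\label{eq:conflict}
\end{equation}

\emph{The witness.} Perform $T=\lceil c_1SN\sqrt\alpha\rceil$ runs, with $c_1$ a large constant. W.o.p.\ all are tame and return a core inside their set $A$. Let $\omega\to\infty$, with $\omega\le\ln N$ and $\omega N/\alpha^{4/3}\to0$. Discard each run that has $|A|>\omega\ell$ or conflicts with another run. This takes polynomial time. By Eqs.~(\ref{eq:A}) and (\ref{eq:conflict}), and since $TL^8/\alpha^2\to0$, w.h.p.\ only $o(T)$ runs are discarded.

If the cores of $S$ remaining runs share a clause, then their systems pairwise share only this clause, and $x=S-1$. By symmetry, a single run puts on average at most $\omega\ell/\binom N3$ clauses of $A$ on a given triple while having $|A|\le\omega\ell$. By Eq.~(\ref{eq:joint}), the expected number of such sets of $S$ runs is at most
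\begin{equation}
2\binom TS\alpha N\Bigl(\frac{\omega\ell}{\alpha N}\Bigr)^S\le2N^2\Bigl[O\Bigl(\frac{\omega N}{\alpha^{4/3}}\Bigr)\Bigr]^S\;.
\end{equation}
This tends to zero for both choices of $S$ in the theorem. Hence w.h.p.\ all $d_a<S$, and $C\ge T/(2S)>\Mu$.

\subsection{Re-weighting above the exponent $1/2$}

We prove Theorem~\ref{th:weights}(a). Weights can single out the rare runs that find a core of bounded size.

Fix an even $r$ with $2/\delta\le r<2+2/\delta$. Take the prism graph on $r$ vertices, which is cubic and $3$-edge-connected. A \emph{copy} is a subformula with one clause for each vertex and one variable for each edge. Its only nonempty even subformula is the whole copy, and it is unsatisfiable with probability $1/2$. The expected number of copies is $\mu=\Theta(N^{3r/2}p^r)$.

A set of $n$ vertices with $k$ outgoing edges involves $(3n+k)/2$ variables, and
\begin{equation}
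N^{(3n+k)/2}p^n\ge N^{k/2}(\alpha/\sqrt N)^n\ge\alpha N\;.
\end{equation}
For $1\le n<r$ this follows from $k\ge3$, and for $n=r$ from $r\delta\ge2$. Hence the expected number of ordered pairs of copies with a common clause is $O(\mu^2/(\alpha N))$. By Chebyshev's inequality, w.h.p.\ there are $(1/2+o(1))\mu$ unsatisfiable copies.

Call an unsatisfiable copy \emph{usable} if no other clause contains two of its variables. This condition fails with probability $O(pN)=o(1)$, so w.h.p.\ at least $\mu/3$ copies are usable. Let $d_a$ count the usable copies containing $a$. By Markov's inequality, w.h.p.\ $\sum_ad_a^2\le L\mu^2/(\alpha N)$. At most $\mu/6$ of these copies then contain a clause with $d_a>6L\mu/(\alpha N)$. Unit weights on the others give
\begin{equation}
\frac W{\max_ad_a}\ge\frac{\alpha N}{36L}>\Mu\;.
\end{equation}

While the system is a proper nonempty part of a usable copy, some clause of the copy has the highest class. Indeed, the copy is connected and all other clauses have class at most $1$. So a run returns a given usable copy with probability at least $M^{-r}$, and w.h.p.\ $N^{2r+1}$ runs return all of them. Maximizing $W$ subject to $d_a\le1$ over the collected cores then gives a witness.

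\subsection{Re-weighting below the exponent $1/2$}

We prove Theorem~\ref{th:weights}(b). By Eqs.~(\ref{eq:Mu}) and (\ref{eq:C}), it suffices to show that w.h.p.\ every collected core has more than $L\sqrt\alpha$ clauses. Put $q=L/\sqrt\alpha$, so that $\tau=q^2$.

W.h.p.\ every set of $qN$ variables spans an unsatisfiable XORSAT formula. For a given set and a given configuration on it, no clause is violated with probability $\exp[-(\frac12+o(1))L^2qN]$, and there are at most $(2N)^{qN}$ choices. Since class-$3$ clauses are added first, no run gets beyond $2qN$ variables.

Add $r$ specified clauses to the formula, with $n$ variables in total. We bound the probability that one run chooses all of them within its first $2qN$ variables while satisfying Lemma~\ref{lem:growth}(i).

The factors $z_e$ are symmetric in the variables outside the system. So the new variables of the original clauses can be read from an independent uniform ordering of all variables, skipping those already present. Only its first $2qN$ entries are read. Each added clause has an independent clock for its exposure in classes $0$ and $1$, and it is chosen in these classes only if this clock rings by time $\tau$.

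Suppose that $r_1$ added clauses are chosen in class $0$ or $1$, and that $n_1$ of the $n$ variables enter through original clauses. The added clauses bring in at most $r+2r_1$ variables, so $n_1+2r_1\ge n-r$. For a given choice of these clauses and variables, the probability is at most $(2q)^{n_1}\tau^{r_1}\le2^nq^{n-r}$. Summing over the choices gives at most $2^{2n+r}q^{n-r}$.

An even subformula with $r$ clauses has $n\le3r/2$ variables. Let $r\le L\sqrt\alpha$, which is $o(qN)$. By the Mecke formula, the expected number of even subformulas with $r$ clauses that are chosen in this way is at most
\begin{equation}
\sum_{n\le3r/2}\binom Nn\frac{(pn^3)^r}{r!}\,2^{2n+r}q^{n-r}\le\Bigl[O\Bigl(\frac{\alpha^2qr}N\Bigr)\Bigr]^{r/2}\le N^{-\delta r/2}\;.
\label{eq:small}
\end{equation}
For $r\ge L$ this is smaller than every inverse power of $N$. The same count with $q$ replaced by $1$ shows that w.h.p.\ the whole formula has no nonempty even subformula with fewer than $L$ clauses. A union bound over the runs, using Eq.~(\ref{eq:small}) and Lemma~\ref{lem:growth}(i), completes the proof.

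\section{Conclusion and Discussions}
\label{sec:end}

We have determined the exponents of the restarted focused search in the Poisson ensemble. For $N^{1/2+\delta}\le\alpha\le N^{1-\delta}$ its typical core has size of order $N\alpha^{-5/6}$. Keeping a fixed fraction of the cores with equal weights gives a threshold of order $N^{3/4}$, even with unlimited sharing. The re-weighting suggested in Ref.~\cite{Wu} lowers the exponent to $1/2$, and no polynomial number of runs lowers it further. In particular this search does not reach the exponent $2/5$ at which FKO witnesses are known to exist.

The analysis suggests why the simulations gave a smaller exponent than $3/4$. It requires $1\ll u\ll\ell\ll v$. At the threshold $\alpha\approx469$ reported for $N=1000$ in Ref.~\cite{Wu}, these scales are only $u\approx2$, $\ell\approx6$ and $v\approx17$.

The main open question concerns the version that hides used clauses. If the remaining formula behaved at all times like a fresh random formula, its cores would certify an energy of order $\alpha N/\ell=\alpha^{11/6}$, and the exponent would again be $3/4$ for every fixed $S$. This is a heuristic argument only. A proof would have to control the correlations left by earlier runs until almost all clauses are used up.

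It would also be interesting to vary the rule for breaking ties. The factor $\alpha^{1/6}$ between $\ell$ and $u$ comes from the long chains of parents created by uniform choices. Preferring clauses attached to older variables should shorten these chains, and cores of size close to $u$ would correspond to the exponent $2/3$ with equal weights.

\end{document}
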